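# A Trichotomy for Teaching with Trusted Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Jackson and Tomkins [JT92] allow a teacher to supplement its examples with a few *trusted* bits, which the learner accepts without proof. We ask how many such bits are needed to teach a course of $k$ concepts from a finite class, with at most $m$ examples for each. We show that the expected number is $\Theta(k)$, $\Theta(\log k)$, or bounded independently of $k$, and we determine which for every class and every $m$. The transition occurs at the recursive teaching dimension: the trust needed is linear below it, at most logarithmic at it, and bounded with one example to spare. We also show that any trusted information can be replaced by a single count for the whole course, at a nearly optimal cost in examples. Finally, polynomial-time teachability with trusted information extends from concepts to courses if and only if $P=NP$.

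## 1 INTRODUCTION

Some very simple concepts are hard to teach by example. In the model of Goldman and Kearns [GK95] the examples must eliminate every concept but the target, so a teacher who wants to distinguish the empty set from all singletons has to list the entire instance space. Jackson and Tomkins [JT92] proposed a remedy. Their teacher may also send a logarithmic number of bits, such as the size of the target, whose truth is guaranteed. Given those bits, the learner must not be misled by any choice of correctly labeled examples.

Most later work took another route and restricted the kind of coordination allowed between teacher and learner [GM96, ZLHZ11, GRSZ17, KSZ19]. The central parameter of that work is the *recursive teaching dimension* (RTD) of Zilles, Lange, Holte and Zinkevich [ZLHZ11]. Its learner resolves ambiguity by an agreed order of preference, and a teacher who withholds examples can lead it to a wrong answer.

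A real teacher seldom stops after one concept. If every lesson needs its own trusted bits, then the amount that the student takes on faith grows in proportion to the length of the course. This suggests a question which, to our knowledge, has not been asked: must trust be paid for lesson by lesson, or can a little of it cover a whole course?

We answer this question for every finite class. Suppose that each lesson may contain $m$ examples. In each subclass with at least two members, count the concepts which $m$ examples can single out, and take the smallest count. If it is zero, a course of $k$ concepts needs $\Theta(k)$ trusted bits. If it is one, the course needs $\Theta(\log k)$. If it is two or more, the expected number of trusted bits is bounded by a constant, however long the course and whatever its distribution. The learner is never wrong in any of these cases.

The count is zero exactly when $m$ is below the RTD, and it is at least two whenever $m$ is above it. The RTD can therefore be defined inside the older model, with no reference to preferences: it is the shortest lesson length at which the trust per concept tends to zero.

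We then compare single lessons with courses. A method that uses $b$ trusted bits for one concept can be converted into one that uses a single count for the whole course. The lessons grow by a factor of about $2^b$, and this factor is necessary. The conversion preserves the efficiency of the learner. No general conversion preserves the efficiency of the teacher unless $P=NP$.

## 2 PRELIMINARIES

A *concept* is a Boolean function on a set of instances, and we sometimes identify it with its set of positive instances. An *example* of a concept $c$ is a pair $\langle v,c(v)\rangle$, and a *sample* is a set of examples. A concept is *consistent* with a sample if it agrees with every label. Except in Section 5.2, $C$ is a finite class of $N\ge2$ concepts and running time is not restricted. We write $\log$ for the logarithm to base 2.

A member $c$ of a class $D$ is *$m$-exposed in $D$* if some sample of at most $m$ examples is consistent with $c$ and with no other member of $D$. The *teaching dimension* $\mathrm{TD}(C)$ is the least $m$ for which every member of $C$ is $m$-exposed in $C$. The *recursive teaching dimension* $\mathrm{RTD}(C)$ is the least $m$ for which every nonempty subclass has an $m$-exposed member. (See [DFSZ14] for the equivalence with the original definition.)

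We use three standard facts.

1. If a random message is drawn from a prefix-free set and no value has probability above $p$, then its expected length is at least $\log(1/p)$.
2. The minimum of independent exponential random variables is exponential, and its rate is the sum of their rates.
3. Consider the real vector space whose basis is the set of subsets of a $j$-element set. The *up operator*, which sends each subset to the sum of its one-element extensions, has a kernel of dimension $\binom{j}{\lfloor j/2\rfloor}\le 2^j/\sqrt{j+1}$. This holds because the inclusion matrices between consecutive levels have full rank [Got66].

## 3 TEACHING A COURSE

We first define the cost of a course and state the main theorem. We then examine the obvious way of teaching one.

### 3.1 THE MODEL

A *course* of length $k$ is a list $x=(x_1,\dots,x_k)\in C^k$.

**Definition 1** *An* $m$-scheme *assigns to each course $x\in C^k$ a trusted* message *$f(x)$, taken from a prefix-free set of binary strings, and* lessons *$S_1(x),\dots,S_k(x)$, where $S_i(x)$ is a sample of at most $m$ examples of $x_i$. A course $y\ne x$ is a* rival *of $x$ if $y_i$ is consistent with $S_i(x)$ for every $i$. We require that $f(y)\ne f(x)$ whenever $y$ is a rival of $x$.*

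This is the model of [JT92], applied to courses and without time bounds. If a rival $y$ had the same message as $x$, an adversary could present the lessons for $x$ when the target is $y$, and the learner would err. Conversely, given a scheme, let the learner answer only when exactly one course fits both the message and the examples. It succeeds with the intended teacher, and no teacher can fool it.

The teacher knows the whole course in advance, so each lesson may depend on all $k$ concepts.

**Definition 2** *The* trust *$\tau_m(C,k)$ is the supremum, over all distributions on $C^k$, of the least expected message length of an $m$-scheme. The* exposure *$e_m(C)$ is the minimum, over all $D\subseteq C$ with $|D|\ge2$, of the number of concepts that are $m$-exposed in $D$.*

**Theorem 1** *For every class $C$ of $N\ge 2$ concepts, every $m\ge0$ and every $k\ge1$:*

1. *If $e_m(C)=0$, then $k/N\le\tau_m(C,k)\le\lceil k\log N\rceil$.*
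2. *If $e_m(C)=1$, then $\frac12\log(2k/N)\le\tau_m(C,k)\le\lceil\log(kN)\rceil$.*
3. *If $e_m(C)\ge2$, then $\tau_m(C,k)\le 2\log N+7$.*

*The upper bounds in the first two cases are attained with messages of fixed length.*

The proof occupies Sections 3.2 and 4. The next fact locates the three cases.

**Fact 2** *We have $e_m(C)=0$ if and only if $m<\mathrm{RTD}(C)$. If $m>\mathrm{RTD}(C)$, then $e_m(C)\ge2$.*

**Proof:** The first statement is the definition of the RTD, since the member of a one-element class is exposed by the empty sample. For the second, let $|D|\ge2$. Choose $c$ which is $(m-1)$-exposed in $D$, and $c'$ which is $(m-1)$-exposed in $D-\{c\}$. One further example separates $c'$ from $c$, so both are $m$-exposed in $D$. □

Both of the last two cases occur at $m=\mathrm{RTD}(C)$. The class consisting of the empty set and $n\ge2$ singletons has $e_1=2$. The class $\{\emptyset,\{2\},\{3\},\{1,2,3\}\}$ has $e_1=1$: only its last member is 1-exposed, and every class of two or three concepts has a 1-exposed member.

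### 3.2 LESSONS PREPARED SEPARATELY

The trusted information in the examples of [JT92] is a measure of size, and sizes can be added. To use this, define an *$m$-ranking* of $C$ to be an assignment to each $c$ of an integer $\rho(c)\ge0$ and a sample $S(c)$ of at most $m$ examples of $c$, such that every other concept consistent with $S(c)$ has rank greater than $\rho(c)$. Rankings are the preference orders of [GRSZ17], written numerically.

**Lemma 3** *If $e_m(C)\ge1$, then $C$ has an $m$-ranking with values below $N$. If $e_m(C)\ge2$, then any prescribed concept can be given rank 0 in such a ranking. Any $m$-ranking with values below $B$ gives an $m$-scheme with messages of $\lceil\log(kB)\rceil$ bits.*

**Proof:** Start with $D=C$. Repeatedly choose a concept which is $m$-exposed in $D$, give it rank $|D|-1$ and the sample which exposes it, and delete it from $D$. If $e_m(C)\ge2$, a prescribed concept can be kept until last.

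Given a ranking, use the lessons $S(x_i)$ and the message $\sum_i\rho(x_i)$. A rival has at least as large a rank in every position and a larger rank in some position, so its sum is different. □

This gives the upper bound in case 2 of Theorem 1. For the upper bound in case 1, the message simply names the course. A teacher who prepares each lesson by itself cannot do better than logarithmic trust:

**Fact 4** *Suppose that $m<\mathrm{TD}(C)$ and that $S_i(x)$ depends only on $i$ and $x_i$. Then some $k+1$ courses, determined by the lessons, must all have different messages.*

**Proof:** Let $c$ be a concept which is not $m$-exposed in $C$, and let $c_i\ne c$ be consistent with the lesson used for $c$ in position $i$. Among the courses $(c_1,\dots,c_t,c,\dots,c)$ for $0\le t\le k$, each is a rival of all the earlier ones. □

Case 3 therefore requires coordination between the lessons, and the lower bounds in cases 1 and 2 must withstand it.

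## 4 COORDINATED LESSONS

The two lower bounds share a construction. Fix an $m$-scheme and a subclass $D$ with $n\ge2$ members. Let $A$ be the set of courses in $D^k$ which receive some particular message. We will bound $|A|$.

Let $\delta_c\in\mathbb R^D$ be the indicator function of $c$. For $q_1,\dots,q_k\in\mathbb R^D$, regard $q_1\otimes\cdots\otimes q_k$ as the function $y\mapsto\prod_iq_i(y_i)$ on $D^k$. No member of $A$ is a rival of another, which gives the following.

> (∗) If $x\in A$ and each $q_i$ is supported on concepts consistent with $S_i(x)$, then $q_1\otimes\cdots\otimes q_k$ vanishes on $A-\{x\}$.

For each $x\in A$ and each $i$, define a vector $p_{x,i}$. If $x_i$ is $m$-exposed in $D$, put $p_{x,i}=\delta_{x_i}$. Otherwise some $c'\in D-\{x_i\}$ is consistent with $S_i(x)$, and we put $p_{x,i}=\delta_{x_i}-\delta_{c'}$. In either case $p_{x,i}(x_i)=1$, and $p_{x,i}$ is supported on concepts consistent with $S_i(x)$.

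### 4.1 NO EXPOSED CONCEPT

The first bound is a dimension count of the kind used for the capacities of graphs and digraphs [Hae79, CFG+93, Alo98].

**Lemma 5** *If no concept is $m$-exposed in $D$, then $|A|\le(n-1)^k$.*

**Proof:** By (∗), the restriction of $\bigotimes_ip_{x,i}$ to $A$ is the indicator function of $x$. These $|A|$ tensors are therefore linearly independent. Every $p_{x,i}$ lies in the $(n-1)$-dimensional space $W$ of vectors whose entries sum to zero, so all the tensors lie in $W^{\otimes k}$. □

Under the uniform distribution on $D^k$, the expected message length is thus at least $k\log\frac n{n-1}\ge k/N$. This proves case 1.

### 4.2 ONE EXPOSED CONCEPT

With one exposed concept, the vectors $p_{x,i}$ can span all of $\mathbb R^D$, and counting dimensions says nothing. We instead compare $|A|$ with the kernel of a nilpotent operator, as in algebraic proofs of Sperner's theorem (see Watanabe [Wat87]). The point is that one operator works for every possible choice of lessons.

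**Lemma 6** *If exactly one concept is $m$-exposed in $D$, then $|A|\le n^k\sqrt{n/(2k)}$.*

**Proof:** Let $a$ be the exposed concept. Define a linear map $G$ on $\mathbb R^D$ by
$$G\delta_a=0,\qquad G\delta_c=\delta_a\quad(c\ne a).$$
Then $G^2=0$. Also $Gp_{x,i}=0$ unless $p_{x,i}=\delta_{x_i}-\delta_a$. In that case $Gp_{x,i}=\delta_a$, where $a\neq x_i$ and $a$ is consistent with $S_i(x)$. Hence $Gp_{x,i}$ always vanishes at $x_i$ and is supported on concepts consistent with $S_i(x)$.

For $x\in A$ and $I\subseteq\{1,\dots,k\}$, let $P_{x,I}$ be the tensor whose $i$th factor is $Gp_{x,i}$ if $i\in I$ and $p_{x,i}$ otherwise. By (∗), the restriction of $P_{x,I}$ to $A$ is the indicator function of $x$ when $I=\emptyset$, and is zero when $I\ne\emptyset$.

Let $M$ be the span of all the $P_{x,I}$. Let $\Gamma=G_1+\cdots+G_k$, where $G_i$ applies $G$ to the $i$th factor. Since
$$\Gamma P_{x,I}=\sum_{i\notin I}P_{x,I\cup\{i\}},$$
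we have $\Gamma M\subseteq M$, and every function in $\Gamma M$ vanishes on $A$. Restriction to $A$ maps $M$ onto $\mathbb R^A$, so
$$|A|\le\dim M-\dim\Gamma M=\dim(M\cap\ker\Gamma)\le\dim\ker\Gamma .$$

It remains to compute the kernel. Fix $b\in D-\{a\}$, and take the basis of $\mathbb R^D$ consisting of $\delta_a$, $\delta_b$ and the $n-2$ vectors $\delta_c-\delta_b$ with $c\ne a,b$. The map $G$ sends $\delta_b$ to $\delta_a$ and annihilates the other basis vectors.

In the corresponding tensor basis, fix the $j$ positions which hold $\delta_a$ or $\delta_b$, and fix the factors in all other positions. The resulting $2^j$ tensors span a subspace invariant under $\Gamma$. If we identify each of them with its set of positions holding $\delta_a$, then $\Gamma$ acts as the up operator. The whole space is the direct sum of these subspaces, so
$$\dim\ker\Gamma=\sum_{j=0}^k\binom kj(n-2)^{k-j}\binom j{\lfloor j/2\rfloor}\le n^k\,\mathbf E\!\left[\frac1{\sqrt{J+1}}\right],$$
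where $J$ is binomial with $k$ trials and success probability $p=2/n$. Finally,
$$\mathbf E\!\left[\frac1{J+1}\right]=\frac{1-(1-p)^{k+1}}{(k+1)p}\le\frac n{2k},$$
and Jensen's inequality completes the proof. □

Under the uniform distribution on $D^k$, the expected message length is thus at least $\frac12\log(2k/N)$. This proves case 2.

### 4.3 TWO EXPOSED CONCEPTS

The sum of ranks in Lemma 3 is expensive because it varies widely from course to course. We want a number which still changes when a course is replaced by a rival, but whose distribution does not depend on the course at all.

With two exposed concepts the teacher has many rankings to choose from. We turn them into weights which cancel on average, and let the possible choices compete in a race of exponential random variables. Such races are familiar from channel simulation [LE18].

**Lemma 7** *If $e_m(C)\ge2$, then there is a distribution on $m$-schemes under which the message of every course has expected length at most $2\log N+7$.*

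**Proof:** For each $h\in C$, Lemma 3 gives an $m$-ranking $(\rho_h,S_h)$ with values below $N$ and $\rho_h(h)=0$. Put $\eta=1/N^2$ and define
$$u_h(c)=1+\eta\rho_h(c)\quad(c\ne h),\qquad u_h(h)=1-\eta\sum_{g\in C}\rho_g(h).$$
The last sum is at most $(N-1)^2$, so all these weights lie strictly between 0 and 2. By construction,
$$\frac1N\sum_{h\in C}u_h(c)=1\quad\text{for every }c.\tag{1}$$
Suppose that $c'\ne c$ is consistent with $S_h(c)$. Then $\rho_h(c')\ge\rho_h(c)+1$, so $c'\ne h$ and $u_h(c')\ge u_h(c)+\eta$. Since the weights are below 2,
$$\ln u_h(c')\ge\ln u_h(c)+\eta/2.\tag{2}$$

Call $\sigma\in C^k$ a *plan*; it selects the ranking $\rho_{\sigma_i}$ for lesson $i$. Put $U_\sigma(x)=\prod_iu_{\sigma_i}(x_i)$. For each plan, independently draw an exponential random variable $E_\sigma$ of rate $N^{-k}$, and let
$$\Phi(x)=\min_\sigma\frac{E_\sigma}{U_\sigma(x)}.$$
To teach $x$, choose a plan $\sigma$ attaining the minimum. Give the lessons $S_{\sigma_i}(x_i)$, and send as trusted information the integer
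$$z(x)=\lfloor 2N^2\ln\Phi(x)\rfloor .$$
The plan itself is not sent.

This is a valid scheme for all positive values of the $E_\sigma$. Indeed, let $y$ be a rival of $x$. Applying (2) in the positions where they differ gives $\ln U_\sigma(y)\ge\ln U_\sigma(x)+\eta/2$. Hence
$$\ln\Phi(y)\le\ln\frac{E_\sigma}{U_\sigma(y)}\le\ln\Phi(x)-\frac1{2N^2},$$
and so $z(y)<z(x)$.

Now fix $x$. The variable $E_\sigma/U_\sigma(x)$ is exponential with rate $N^{-k}U_\sigma(x)$. By (1), these rates sum to
$$\prod_{i=1}^k\Big(\frac1N\sum_hu_h(x_i)\Big)=1 .$$
Thus $\Phi(x)$ is exponential with rate 1, for every $x$ and every $k$. In particular $\Pr[\,|\ln\Phi(x)|>t\,]\le2e^{-t}$ for $t\geq 0$, so $\mathbf E|\ln\Phi(x)|\le2$.

Write $z(x)=2N^2w+j$ with $0\le j<2N^2$. Then $w=\lfloor\ln\Phi(x)\rfloor$ and $\mathbf E|w|\le3$. Encode $j$ in $\lceil\log(2N^2)\rceil$ bits, followed by the sign of $w$, then $|w|$ ones and a zero. This code is prefix-free, and its expected length is at most $(2\log N+2)+1+3+1$. □

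For any distribution on courses, averaging shows that some fixed choice of the $E_\sigma$ meets the same bound. This proves case 3 and completes the proof of Theorem 1.

#### 4.3.1 Limits of the Bounded Case

The dependence on $N$ in case 3 is optimal up to a constant factor.

**Fact 8** *Let $C$ consist of the empty set and $n$ singletons. If $m\ge1$ and $k\ge n/(2m)$, then $\tau_m(C,k)\ge\log(n/(4m))$.*

**Proof:** Let $\ell=\lfloor n/(2m)\rfloor$. Choose $v_1,\dots,v_\ell$ independently and uniformly from the $n$ instances, and let $x^t=(\{v_1\},\dots,\{v_t\},\emptyset,\dots,\emptyset)$. The random course is $x^t$ with $t$ uniform in $\{0,\dots,\ell\}$.

Fix a scheme, and let $A$ be the set of courses with a given message. Let $F_t$ be the event that $x^t\in A$ and that, for every $i$ with $t<i\le\ell$, the instance $v_i$ does not occur in $S_i(x^t)$. Given $v_1,\dots,v_t$, the second condition has probability at least $1-\ell m/n\ge1/2$. When $F_t$ occurs, every later $x^s$ is a rival of $x^t$ and so lies outside $A$. The events $F_t$ are therefore disjoint, and $\sum_t\Pr[x^t\in A]\le2$. Hence $A$ has probability at most $2/(\ell+1)\le4m/n$. □

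Messages of variable length are also essential.

**Fact 9** *For $C=\{\emptyset,\{1\},\{2\}\}$, which has $e_1(C)=2$, the number of distinct messages needed by a 1-scheme tends to infinity with $k$.*

**Proof:** Suppose that $B$ messages suffice, and put $\ell=2B+1$. For each $0\le i,j<\ell$, color every set of $i+j$ positions by the message of the course which has $\{1\}$ in the first $i$ of them, $\{2\}$ in the other $j$, and $\emptyset$ elsewhere. If $k$ is large, Ramsey's theorem gives a set $H$ of $4\ell$ positions on which each of these colorings takes a constant value $g(i,j)$.

At most $2B\ell<\ell^2$ entries of the array $g$ are the last occurrence of their value in their row or in their column. So there are $i'>i$ and $j'>j$ with $g(i',j)=g(i,j)=g(i,j')$. Let $x$ have $\{1\}$ in the first $i$ positions of $H$, $\{2\}$ in the last $j$, and $\emptyset$ elsewhere.

At least $2\ell$ positions of $H$ lie between these two groups, and the lesson in each is consistent with $\{1\}$ or with $\{2\}$. By symmetry, suppose that $\ell$ of these lessons are consistent with $\{1\}$. Placing $\{1\}$ in $i'-i$ of those positions produces a rival of $x$ with the same message, a contradiction. □

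## 5 FROM ONE LESSON TO A COURSE

The definition in [JT92] allows the trusted bits to be any function of the target. Such bits need not measure size, and adding them may make no sense. We now show that they can always be replaced by a number which can be added.

### 5.1 THE PRICE IN EXAMPLES

The idea is to have the teacher disprove as many false messages as possible, and to trust it only about how many there are. This adapts the census technique of complexity theory [Hem89].

**Theorem 10** *Suppose that $C$ has an $m$-scheme for courses of length one which uses $B$ messages. Then courses of length $k$ can be taught with $B(m+1)-1$ examples per lesson and $\lceil\log(kB)\rceil$ trusted bits in all. For all $m\ge1$ and $B\geq 2$ there is such a class for which lessons of $Bm-1$ examples require $\Omega(k)$ trusted bits.*

**Proof:** Let $f$ and $S$ give the messages and lessons for single concepts. Call a message $\beta$ *refutable for $c$* if some $h\ne c$ has $f(h)=\beta$ and $c$ is consistent with $S(h)$. A *refutation* consists of $S(h)$ together with an example of $c$ on which $h$ is wrong. Note that $\beta$ is refutable for every concept consistent with the refutation. The message $f(c)$ is not refutable for $c$, by the definition of a scheme.

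Let $\rho(c)<B$ be the number of messages refutable for $c$. The new lesson for $c$ consists of $S(c)$ and one refutation of each such message, so it has at most $m+(B-1)(m+1)$ examples. If $c'\ne c$ is consistent with it, then every message refutable for $c$ is refutable for $c'$, and so is $f(c)$. Thus $\rho(c')>\rho(c)$. We have a ranking, and Lemma 3 applies.

For the lower bound, take $B$ disjoint blocks of $q$ instances, with $q$ large. For each block and each $m$-subset $Z$ of it, create a concept which equals $Z$ on that block and has independent uniform labels elsewhere. The name of the block serves as its message, and the $m$ positive examples in $Z$ serve as its lesson.

Fix any labeling of fewer than $Bm$ instances. Some block contains at most $m-1$ of them, so at least $q-m+1$ of the concepts created for that block agree with the labeling there. Each of these agrees with the rest of the labeling with probability at least $2^{-Bm}$, independently. The probability that fewer than two do so is exponentially small in $q$. So is the probability that two given concepts coincide.

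There are only polynomially many labelings and pairs of concepts. For some outcome, therefore, the concepts are distinct and none is $(Bm-1)$-exposed. Case 1 of Theorem 1 applies to this class. □

### 5.2 POLYNOMIAL TIME

We now return to the computational setting of [JT92]. A class $R$ of representations is *teachable with trusted information* if each $r\in R$ has a message $f(r)$ of $O(\log|r|)$ bits and a sequence $s(r)$ of its examples, of polynomial total length, and there is a polynomial-time learner $L$ with two properties:

1. $L(f(r),s(r))$ outputs a representation equivalent to $r$.
2. For every sequence $s'$ of examples of $r$, $L(f(r),s')$ outputs a representation equivalent to $r$ or outputs nothing.

The teacher is *polynomial-time* if $f(r)$ and $s(r)$ can be computed from $r$ in polynomial time. It is *unbounded* if we make no such demand. Any further size parameter is taken to be common to all lessons and given in unary.

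Call $R$ *standard* if representations can be recognized and evaluated in polynomial time, and any two inequivalent representations differ on an instance of polynomial length. The *course class* $R^*$ consists of the lists $(r_1,\dots,r_k)$ of members of $R$. Such a list gives the instance $(i,v)$ the label $r_i(v)$ if $i\le k$, and the label 0 otherwise.

**Theorem 11** *If a standard class $R$ is teachable with trusted information by an unbounded teacher, then so is $R^*$. The same statement with polynomial-time teachers holds for all standard classes if and only if $P=NP$.*

**Proof:** A teacher can attach untrusted text to its examples, by beginning with a self-delimiting string spelled out with two fixed, correctly labeled instances. We use such text only to say how the remaining examples are to be read.

Given $(r_1,\dots,r_k)$, let $\lambda=\max_i|f(r_i)|$ and $\ell=\max_i|s(r_i)|$. For a string $\beta$ of length at most $\lambda$, a refutation of $(i,\beta)$ has two parts. The first is a sequence $s$ of examples of $r_i$, of total length at most $\ell$, on which $L(\beta,s)$ outputs some $h\in R$. The second is an example of $r_i$ on which $h$ is wrong. Since $R$ is standard, refutations can be checked in polynomial time, and every refutable pair has a refutation of polynomial length.

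Let $\nu\le k2^{\lambda+1}$ be the number of refutable pairs. The trusted message is $(k,\lambda,\ell,\nu)$, which has logarithmic length. The teacher presents a refutation of every refutable pair. For each $i$ it also presents $\beta_i=f(r_i)$ and $s_i=s(r_i)$, without asking that they be trusted.

The learner checks that it has valid refutations of $\nu$ distinct pairs. For each $i\le k$ it checks that $|\beta_i|\le\lambda$, that $|s_i|\le\ell$, that $(i,\beta_i)$ is not among the refuted pairs, and that $L(\beta_i,s_i)$ outputs some $h_i\in R$. If all checks succeed, it outputs $(h_1,\dots,h_k)$.

The intended teacher passes, because property 2 says that $(i,f(r_i))$ is not refutable. If any teacher passes, it has listed all the refutable pairs. Then $(i,\beta_i)$ is not refutable, so $h_i$ is equivalent to $r_i$. This proves the first statement. Finding refutations is an $NP$ search problem, so if $P=NP$ the construction turns a polynomial-time teacher into a polynomial-time teacher.

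For the converse, let $R$ consist of the pairs $(\varphi,b)$, where $\varphi$ is a Boolean formula and $b$ is a bit. The instance $\langle\varphi\rangle$ is positive. If $b=1$, so is $\langle\varphi,w\rangle$ for each assignment $w$ satisfying $\varphi$. All other instances are negative. This class is standard, and a polynomial-time teacher can teach it with the trusted bit $b$ and the positive example $\langle\varphi\rangle$.

Suppose that $R^*$ has a polynomial-time teacher whose messages have at most $\gamma\log|r|$ bits. Given $\varphi$, put $k=\lceil(\gamma+1)\log|\varphi|\rceil$ and run the teacher on all $2^k$ lists $((\varphi,b_1),\dots,(\varphi,b_k))$. This takes polynomial time. Only $O((k|\varphi|)^\gamma)$ messages are available, so when $\varphi$ is long, two of the lists share a message.

If $\varphi$ is satisfiable, these two lists are inequivalent. By properties 1 and 2, the teaching sequence for one must then contain an instance on which they differ, and every such instance contains a satisfying assignment. Searching the teacher's outputs for one decides satisfiability. □

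## 6 DISCUSSION

When the lessons are fixed in advance, choosing messages amounts to coloring a power of a fixed directed graph. This is the setting of the Dilworth rate of Simonyi and Tóth [ST15], which extends Witsenhausen's work on zero-error coding [Wit76] and is the closest earlier work we know. There the known bounds on Sperner capacity [CFG+93, Alo98] give linear growth as soon as the graph has a cycle. By Fact 4, the growth is at least logarithmic as soon as it has an edge. Our teacher chooses its lessons after seeing the whole course. Theorem 1 shows that this freedom does not move the threshold for linear growth, but that it removes the logarithm exactly when the exposure is at least two.

The coordination in Lemma 7 does not hide information in the choice of examples. The learner uses the lessons only to eliminate inconsistent courses. An adversary who knows every $E_\sigma$ still cannot mislead it, and additional correct examples do no harm.

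Results on the RTD now become results on trust. Hu, Wu, Li and Wang [HWLW17] proved that every finite class of VC dimension $d$ has RTD $O(d^2)$, and classes with RTD $\Omega(d^2)$ have recently been constructed [arX26a, arX26b, arX26c]. Lessons of $O(d^2)$ examples therefore always suffice for bounded trust, while some classes need $\Omega(d^2)$ examples per lesson even for sublinear trust.

Table 1: Expected Trust for a Course of Length $k$ from a Fixed Class

| Lesson length $m$ | Separate lessons | Coordinated lessons |
|---|---|---|
| $m<\mathrm{RTD}$ | $\Theta(k)$ | $\Theta(k)$ |
| $m=\mathrm{RTD}$ and $e_m=1$ | $\Theta(\log k)$ | $\Theta(\log k)$ |
| $m<\mathrm{TD}$ and $e_m\ge2$ | $\Theta(\log k)$ | $O(1)$ |
| $m\ge\mathrm{TD}$ | 0 | 0 |

## 7 CONCLUSIONS AND FURTHER RESEARCH

We have determined how the trust needed for a course grows with its length, for every finite class and every lesson length. Table 1 summarizes the answer; in its middle column the lessons are fixed before the distribution on courses is chosen. Three questions remain open.

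The first concerns messages of fixed length when $e_m(C)\ge2$ and $m<\mathrm{TD}(C)$. Logarithmic length suffices, and Fact 9 shows that constant length need not, but we do not know the true order of growth.

The second concerns a teacher who may divide a total of $km$ examples unevenly among the lessons. The threshold can then fall below the RTD. With two concepts, for instance, the teacher can name the less frequent one, state how often it occurs, and give examples only in those positions. We do not have a formula for this threshold.

Finally, the scheme of Lemma 7 minimizes over $N^k$ plans. It would be interesting to know whether bounded trust is possible with a teacher and a learner that run in time polynomial in $k$.
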